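# A Capacity Law for Out-of-Domain Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted augmentations randomize the spurious features of a domain and keep the robust ones, so that a model can use the latter on new domains. Gao et al. (2023) justify them for linear models. We ask whether a model that *fits its training domains* can still use robust features. In their data model, with $D$ domains and $k$ robust features, the answer has a capacity threshold at $kD$. Slightly more than $D$ fixed features suffice to fit the domains. With any $o(kD)$ fixed features, however, a model that fits them is no better out of domain than a domain-invariant model. We find the exact trade-off and show that it disappears above $kD$. Infinitely wide networks in the kernel regime have enough capacity, but training does not use it. When the robust features are high-dimensional, these networks converge to the domain-invariant model for every polynomial $D\ge k$. Targeted augmentations only delay this collapse, by a factor that we compute. An augmentation that relabels its inputs prevents it, in the optimal order of training time.

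## 1 Introduction

A classifier trained on photographs from a few hundred cameras can use the background in two ways. It can learn which habitats suit which species, or it can recognize the camera and look up the species seen there. Both strategies work in-domain (ID). Only the first works out-of-domain (OOD).

Gao et al. (2023) separate the features that vary across domains into robust ones, such as habitat, and spurious ones. Their *targeted augmentations* resample only the spurious features. For linear regression, they prove that the excess OOD risk then vanishes once $D$ is somewhat larger than $k$. Domain-invariant augmentations resample both kinds and leave a constant excess risk.

Robust features also vary across domains, so enough of them will identify the domain on their own. A linear model with $D\gg k$ cannot exploit this, but a larger model can. This leads to our question: **can a model that fits its training domains still use the features that a targeted augmentation preserves?**

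We first answer this for arbitrary fixed feature maps, regardless of how the model is trained. With $o(kD)$ features, the square roots of the ID and OOD excess risks obey a linear trade-off (Theorem 1). Both the trade-off and the threshold are tight (Theorem 2). Intuitively, storing a domain's label takes one constraint, while switching off an unknown linear rule inside that domain takes $k$.

We then study wide networks in the kernel regime. Without seeing domain labels, they perform fixed-effects regression: they learn the relationships that hold within domains and discard those that hold only between domains (Theorem 3). Unaugmented, generic and targeted training therefore all converge to the domain-invariant model. We compute the ridge path to this limit (Theorem 4), which shows that randomizing spurious features does more than deleting them. Finally, we give an augmentation that makes both excess risks vanish, and show that no augmentation does so in a smaller order of training time (Theorem 5).

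## 2 Problem setting

**Data distribution.** We use the Gaussian model of Gao et al., with standardized features and rescaled labels. An input $x=[x_{\rm obj},x_{\rm noise},x_{\rm robust},x_{\rm spu}]$ lies in $\mathbb R^p$. Let $\mathsf{rob}$ be the set of $k$ robust coordinates, and let $\mathsf{dom}$ be the set of $p_{\rm dom}$ robust or spurious coordinates. Fix $\tau,\sigma>0$ with $\tau^2+\sigma^2=1$.

The training domains have independent attributes $u_1,\dots,u_D\sim N(0,I_p)$. For a coordinate set $S$, let $P^S_u$ be the law of
$$
x_i=\begin{cases}\tau u_i+\sigma\xi_i,& i\in S,\\ \xi_i,& i\notin S,\end{cases}\qquad \xi\sim N(0,I_p).
$$
Inputs from domain $d$ have law $P^{\mathsf{dom}}_{u_d}$. For every $S$, averaging over $u$ gives the population marginal $P=N(0,I_p)$. The label is
$$
y=f_0(x)+g_d+\varepsilon,\qquad f_0(x)=\beta_{\rm obj}^\top x_{\rm obj},\qquad g_d=b^\top u_d .
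$$
Here $b$ is a unit vector supported on $\mathsf{rob}$, $\|\beta_{\rm obj}\|=O(1)$, and $\varepsilon$ is independent centered noise of bounded variance. As in the original analysis, each domain supplies infinitely many examples.

**Risks.** The best population predictor is $f^*(x)=f_0(x)+\tau b^\top x$. Write $\|\cdot\|_P$ for the $L^2(P)$ norm, and define
$$
\mathcal E^{\rm OOD}(f)=\|f-f^*\|_P^2,\qquad 
\mathcal E^{S}(f)=\frac1D\sum_{d=1}^D \mathbb E_{P^S_{u_d}}(f-f_0-g_d)^2,\qquad 
\mathcal E^{\rm ID}=\mathcal E^{\mathsf{dom}}.
$$
Thus $\mathcal E^{\rm ID}$ is the risk on fresh examples from the training domains, less the label noise. A model *fits its domains* if $\mathcal E^{\rm ID}\to0$.

Two models serve as benchmarks. The oracle $f^*$ has $\mathcal E^{\rm OOD}=0$ and $\mathcal E^{\rm ID}\to\sigma^2$ as $D\to\infty$. The domain-invariant model $f_0$ has $\mathcal E^{\rm OOD}=\tau^2$.

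Limits are in probability as $p\to\infty$, and $a\ll a'$ means $a/a'\to0$.

## 3 Data augmentation

**Augmentation types.** Each augmentation of Gao et al. redraws some coordinates from their population marginal and keeps the label. Up to an additive constant, the training loss is therefore $\mathcal E^S$. Unaugmented training and generic augmentation have $S=\mathsf{dom}$. Targeted augmentation has $S=\mathsf{rob}$, and domain-invariant augmentation has $S=\emptyset$.

**Models.** For the results on training, we add a wide network to the linear model. With $\bar x=x/\|x\|$, let $H$ be the reproducing kernel Hilbert space of
$$
K(x,x')=\frac{\langle x,x'\rangle}{p}+h(\langle\bar x,\bar x'\rangle),\qquad h(z)=\sum_{j\ge0}h_jz^j .
$$
The coefficients $h_j\ge0$ are summable and independent of $p$, and infinitely many are positive. This covers neural tangent kernels of fully connected ReLU networks, as well as Laplace and Gaussian kernels, on normalized inputs (Jacot et al., 2018; Bietti & Bach, 2021).

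**Training.** Given a squared training loss $\mathcal L$, the model $\hat f$ is one of the following:

- the *ridge* estimator, which minimizes $\mathcal L(f)+\lambda\|f\|_H^2$;
- *gradient flow* $\dot f=-\nabla_H\mathcal L(f)$, started at $0$ and stopped at time $1/(2\lambda)$.

Results apply to both unless stated otherwise.

## 4 Analysis

**Overview.** We first bound what any model can achieve at a given capacity, and then determine what training achieves. The table lists the limits for $k\asymp p\ll D$, under the hypotheses of the corresponding results. Full proofs are in Appendix A.

| Model and training | $\mathcal E^{\rm ID}$ | $\mathcal E^{\rm OOD}$ |
|---|---|---|
| Linear, targeted (Gao et al.) | $\sigma^2$ | $0$ |
| Wide, targeted or unaugmented, $1/\lambda\asymp D$ (Theorem 4) | $\sigma^2(1-\rho)^2$ | $\tau^2\rho^2$ |
| Wide, targeted or unaugmented, trained to fit (Corollary 1) | $0$ | $\tau^2$ |
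| Wide, relabeling, $1/\lambda\gg kD$ (Theorem 5) | $0$ | $0$ |

### 4.1 The capacity law

**Lower bound for any fixed features.** The first result is non-asymptotic. It holds for all weights at once, so it covers every augmentation and every training algorithm.

**Theorem 1 (Capacity law).** *Let $b$ be uniform on the unit sphere of the robust block, independently of the domains. Let $\Phi$ be a fixed map from $\mathbb R^p$ to a separable Hilbert space, with $\mathbb E_P\|\Phi\|^2<\infty$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le \mathbb E_P\|\Phi\|^2/(kD)$ such that every $f=\langle w,\Phi\rangle$ satisfies*
$$
\sqrt{\mathcal E^{\rm ID}(f)}+\sigma\sqrt{\mathcal E^{\rm OOD}(f)}\ \ge\ \sigma\tau-\zeta\|w\|. \tag{1}
$$
*On any fixed $M$-dimensional subspace of $L^2(P)$, with no norm constraint, the left side is at least $\sigma\tau-(\|\beta_{\rm obj}\|+2)\zeta$, where $\mathbb E\zeta^2\le M/(kD)$.*

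*Proof sketch.* A good OOD model correlates with the within-domain noise $b^\top\xi$ in the population. A good ID model does not correlate with it on the training domains. The two correlations are close, because each feature must divide its variance among $k$ orthogonal noise directions. ∎

When $M\ll kD$, fitting the domains thus forces $\mathcal E^{\rm OOD}\ge\tau^2-o(1)$. The entire benefit of the robust features is lost.

**Matching upper bounds.** Fix $J\ge2$ and choose $s$ robust coordinates. Let $\mathcal F_1$ be spanned by the linear functions and the $m=\binom sJ$ products of $J$ distinct chosen coordinates. Let $\mathcal F_2$ also contain each such product multiplied by each robust coordinate. Their dimensions are at most $p+m$ and $p+(k+1)m$.

**Theorem 2 (Tightness).** *Suppose $m/D\to\infty$.*

*(a) For every $\theta\in[0,\tau]$, some $f\in\mathcal F_1$ has $\mathcal E^{\rm ID}\to\sigma^2\theta^2$ and $\mathcal E^{\rm OOD}\to(\tau-\theta)^2$.*

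*(b) Some $f\in\mathcal F_2$ has $\mathcal E^{\rm ID}\to0$ and $\mathcal E^{\rm OOD}\to0$.*

Suppose $p\le D\le k^{O(1)}$, and take $J$ large. For $D\ll M\ll kD$, the optimal frontier with $M$ fixed features is then exactly
$$
\sqrt{\mathcal E^{\rm ID}}+\sigma\sqrt{\mathcal E^{\rm OOD}}=\sigma\tau .
$$
For $M\gg kD$, there is no trade-off. It matters that the features are chosen without knowing $b$: if $b$ is known, the construction in (b) needs only $p+2m$ of them.

### 4.2 Wide networks

**Training performs fixed-effects regression.** The space $H$ is infinite-dimensional, so Theorem 1 alone does not decide what training finds. The next result allows a nonlinear $f_0$ and arbitrary domain effects $g_d$, which may be confounded with the inputs in any way.

**Theorem 3 (Only within-domain relationships are learned).** *Fix $A>0$, and let $|S|=p^{1-o(1)}$ and $D\le p^A$. With probability $1-o(1)$, the following holds for all $f_0\in H$, $g\in\mathbb R^D$ and $\lambda\ge p^{-A}$. With $G=\|f_0\|_H^2+\|g\|^2$, the model trained on $\mathcal E^S$ satisfies*
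$$
\mathcal E^S(\hat f)\le p^{o(1)}\lambda G,\qquad \|\hat f\|_H^2\le p^{o(1)}G,\qquad 
\operatorname{Var}_P(\hat f-f_0)\le p^{o(1)}\Big(\lambda+\frac1{pD}\Big)G .
$$

*Proof sketch.* A lookup table for the domain effects has squared norm about $\|g\|^2$. So $\hat f$ has small loss and squared norm at most about $G$. Small loss makes $\hat f-f_0$ nearly constant on each training domain. This property transfers to new domains whenever the squared norm is well below $pD$. A function that is nearly constant on a typical domain is nearly constant under $P$. ∎

**Corollary 1 (Collapse to the domain-invariant model).** *Take the labels of Section 2, and fix $A,\delta>0$. Let $k=p^{1-o(1)}$, $k\le D\le p^A$ and $p^{-A}\le\lambda\le p^{-\delta}/D$. With no augmentation, generic augmentation or targeted augmentation,*
$$
\mathcal E^{\rm ID}(\hat f)\to0,\qquad \|\hat f-f_0\|_P\to0,\qquad \mathcal E^{\rm OOD}(\hat f)\to\tau^2 .
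$$

For example, take $p_{\rm dom}\asymp p$, $k=p/\log^3p$ and $D=p/\log p$. Targeted augmentation then lowers the linear model's excess OOD risk from at least $\tau^2-o(1)$ to $o(1)$. It leaves the wide model's at $\tau^2$. A shortage of domains in the linear sense is not the cause, since the collapse also occurs with $D=p^{100}$.

ID validation selects this failure. By the norm bound in Theorem 3, the error term in (1) is $o(1)$ for all $\lambda\ge p^{-A}$ simultaneously. Minimizing ID risk over that range therefore gives $\mathcal E^{\rm OOD}\ge\tau^2-o(1)$.

**Targeted augmentations delay the collapse.** The transition takes place at $\lambda\asymp1/D$, where we can compute both risks exactly.

**Theorem 4 (The ridge path).** *Let $S\in\{\mathsf{dom},\mathsf{rob}\}$, and fix an integer $\ell\ge1$. Suppose that $p^\ell\log p\ll D\ll p^{\ell+1}$, that $\tau^2|S|/p\to\omega\ge0$, and that $\lambda D\to t\in(0,\infty)$. Set*
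$$
a=\sum_{j>\ell}h_j\omega^j,\qquad \rho=\frac{\sigma^2a}{t+\sigma^2a}.
$$
*The ridge estimator satisfies $\|\hat f-(1-\rho)f^*-\rho f_0\|_P\to0$, and*
$$
\mathcal E^{\rm ID}(\hat f)\to\sigma^2(1-\rho)^2,\qquad \mathcal E^{\rm OOD}(\hat f)\to\tau^2\rho^2 .
$$

*Proof sketch.* Two inputs from the same augmented domain have cosine close to $\omega$. The high-degree part of the kernel therefore acts as a domain-specific intercept with prior variance $a$. We write down the corresponding model and verify that it nearly solves the normal equations. ∎

For every such kernel, and with or without targeted augmentation, the limits lie on the same decreasing line,
$$
\sqrt{\mathcal E^{\rm ID}}/\sigma+\sqrt{\mathcal E^{\rm OOD}}/\tau=1 .
$$
Augmentation changes only the position on it. When $k\asymp p$, targeted augmentation multiplies $\omega$ by $k/p_{\rm dom}$. It therefore divides the penalty at which the collapse occurs by at least $(p_{\rm dom}/k)^{\ell+1}$.

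Deleting the spurious coordinates is weaker. If $p_{\rm dom}/p\to1$ and $k\asymp p$, deletion leaves $\omega=\tau^2$ and changes neither limit. Resampled coordinates help because they make examples from one domain look less alike.

**An augmentation that attains both optima.** Let $\tilde f$ be the linear model trained with targeted augmentation. The *relabeling augmentation* keeps an example with probability $1/2$. Otherwise, it applies the domain-invariant augmentation to obtain $x'$, and replaces the label with $\tilde f(x')$.

**Theorem 5 (Optimal training time).** *Let $k\asymp p$ and $p\ll D\le p^{O(1)}$.*

*(a) If $1/\lambda\gg kD$, the relabeling augmentation gives $\mathcal E^{\rm ID}(\hat f)\to0$ and $\mathcal E^{\rm OOD}(\hat f)\to0$.*

*(b) If $1/\lambda\ll kD$, every augmentation whose labels have second moment $O(1)$ gives*
$$
\sqrt{\mathcal E^{\rm ID}(\hat f)}+\sigma\sqrt{\mathcal E^{\rm OOD}(\hat f)}\ge\sigma\tau-o_{\mathbb P}(1).
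$$
*This includes augmentations that know $b$.*

## 5 Related work

**Augmentation and ID–OOD trade-offs.** The data model, the three augmentation types and the linear analysis are due to Gao et al. (2023). Teney et al. (2023) observe inverse ID–OOD relationships and explain them through spurious features in a linear model. Sanyal et al. (2024) derive such a relationship from label noise and nuisance features. Our trade-off needs none of these, and it holds for every fixed feature map. Its form resembles the law of robustness of Bubeck & Sellke (2021), in which smooth interpolation needs more parameters than interpolation by a factor of the dimension. The relabeling in Theorem 5 follows the idea of robust self-training (Raghunathan et al., 2020).

**Denoising.** The closest technical work concerns diffusion models. If every coordinate is robust, our training loss is one component of denoising score matching at a fixed noise level, with domains in the role of clean samples.

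George et al. (2026) and Urfin et al. (2026) compute learning curves for that objective with random features. Bonnaire et al. (2025) find a memorization time linear in the sample size, which corresponds to our scale $1/\lambda\asymp D$. Latourelle-Vigeant et al. (2026) analyze ridge regression and gradient flow for it with inner-product kernels. Theorems 3 and 4 overlap with this line of work in the pure denoising case, and we claim no priority for the overfitting phenomenon there. To our knowledge, its exact analyses take $D\asymp p$. Our results cover arbitrarily high polynomial orders of $D$, and they add within-domain signal, arbitrary domain effects and augmentation.

Farghly et al. (2026) prove architecture-free obstructions to benign overfitting in diffusion models. In our setting, Theorems 1 and 2 show that the obstruction is one of capacity, and they locate its threshold. We know of no earlier version of this threshold.

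**Kernels and panel data.** The split into low- and high-degree harmonics in Theorem 4 follows Ghorbani et al. (2021). With independent examples, the high-degree part acts as an extra ridge penalty. Here it acts as a random intercept. The distinction between within-group and between-group regression is classical (Mundlak, 1978), as is the attenuation of within-group estimates by measurement noise (Griliches & Hausman, 1986). Slavutsky & Blei (2026) add explicit random intercepts to networks for domain generalization. In our results, the intercepts arise from ordinary training.

## 6 Conclusion

Preserving robust features does not ensure that a model will use them. With fixed features, using them while also fitting the training domains takes capacity of order $kD$. Wide networks trained with targeted augmentations settle instead for a cheaper lookup table.

These results are theoretical, and they assume squared loss, Gaussian data and unlimited examples per domain. The collapse is proved only for $k=p^{1-o(1)}$. It does not conflict with the experiments of Gao et al., whose networks learn their features and whose robust attributes may be low-dimensional. Whether feature learning avoids the collapse remains open.

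## Appendix A: Proofs

### A.1 Preliminaries

Constants $c,C$ may depend on $h$, $\sigma$, the bound on $\|\beta_{\rm obj}\|$ and the fixed exponents. Write $\mathbb E_d$ for expectation under $P^S_{u_d}$, and let $\hat{\mathbb E}=D^{-1}\sum_d\mathbb E_d$. Inside an expectation, $g$ is the effect of the current domain. For a random domain and $S\supseteq\mathsf{rob}$, Gaussian conditioning gives
$$
\mathbb E[g\mid x]=\tau b^\top x,\qquad \mathbb E[b^\top\xi\mid x]=\sigma b^\top x. \tag{2}
$$

**The kernel.** A feature map for $K$ is $\Phi(x)=\big(x/\sqrt p,\ (\sqrt{h_j}\,\bar x^{\otimes j})_{j\ge0}\big)$. Hence
$$
\|v^\top x\|_H^2\le p\|v\|^2,\qquad \Big\|\sum_j\langle W_j,\bar x^{\otimes j}\rangle\Big\|_H^2\le\sum_j\frac{\|W_j\|^2}{h_j}. \tag{3}
$$
Also $\mathbb E\|\hat{\mathbb E}\Phi-\mathbb E_P\Phi\|^2\le(1+h(1))/D$. So, uniformly over $\phi\in H$,
$$
|\hat{\mathbb E}\phi-\mathbb E_P\phi|\le O_{\mathbb P}(D^{-1/2})\|\phi\|_H. \tag{4}
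$$

**Training.** For a nonnegative convex quadratic loss $\mathcal L$ and every $F\in H$,
$$
\max\Big\{\mathcal L(\hat f),\ \tfrac\lambda4\|\hat f\|_H^2\Big\}\le\mathcal L(F)+\lambda\|F\|_H^2. \tag{5}
$$
For ridge, this is immediate. Along gradient flow, $\mathcal L$ decreases, and convexity gives $\frac{d}{dT}\|f_T-F\|_H^2\le-2(\mathcal L(f_T)-\mathcal L(F))$. Integrating up to time $1/(2\lambda)$ yields
$$
\mathcal L(\hat f)+\lambda\|\hat f-F\|_H^2\le\mathcal L(F)+\lambda\|F\|_H^2,
$$
which implies (5).

**From training loss to ID risk.** Under targeted augmentation, $\hat f$ and $g$ depend only on the robust attributes. Consider any nonnegative function of $(x,d)$ that is determined by those attributes. Conditionally on them, the expectation of its ID average equals its $\hat{\mathbb E}$ average. If the latter tends to zero, so does the former, by Markov's inequality. We call this the *transfer argument*.

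### A.2 Proof for Theorem 1

Take $S=\mathsf{dom}$, and define
$$
v(u)=\mathbb E[\Phi(x)\,b^\top\xi\mid u,b],\qquad \zeta=\Big\|\frac1D\sum_dv(u_d)-\mathbb E_uv(u)\Big\|.
$$
Given $b$, the vectors $v(u_d)$ are i.i.d. Since $\mathbb E\,bb^\top=I/k$ on the robust block,
$$
\mathbb E\zeta^2\le\frac{\mathbb E\|v(u)\|^2}{D}
=\frac1{kD}\,\mathbb E\sum_{i\in\mathsf{rob}}\big\|\mathbb E[\Phi(x)\xi_i\mid u]\big\|^2
\le\frac{\mathbb E_P\|\Phi\|^2}{kD}.
$$
The last step is Bessel's inequality for the orthonormal variables $\xi_i$, applied to each coordinate of $\Phi$.

Let $f=\langle w,\Phi\rangle$. Using (2), the identity $\mathbb E_P[f^*\,b^\top x]=\tau$ and Cauchy–Schwarz,
$$
\langle w,\mathbb E_uv\rangle=\sigma\,\mathbb E_P[f\,b^\top x]\ge\sigma\tau-\sigma\sqrt{\mathcal E^{\rm OOD}(f)}.
$$
Within each domain, $f_0+g_d$ is orthogonal to $b^\top\xi$. Therefore
$$
\frac1D\sum_d\langle w,v(u_d)\rangle=\hat{\mathbb E}[(f-f_0-g)\,b^\top\xi]\le\sqrt{\mathcal E^{\rm ID}(f)}.
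$$
The two left sides differ by at most $\zeta\|w\|$, which proves (1).

For an $M$-dimensional space, let $\Phi$ list an $L^2(P)$-orthonormal basis. Then $\mathbb E_P\|\Phi\|^2=M$ and $\|w\|=\|f\|_P$. The claim is trivial if $\mathcal E^{\rm OOD}(f)\ge\tau^2$. Otherwise, $\|f\|_P\le\|f^*\|_P+\tau\le\|\beta_{\rm obj}\|+2$. ∎

For the rotation-invariant kernel $K$, the law of $\zeta$ given $b$ does not depend on $b$. So (1) holds on $H$ for each fixed $b$, with $\|w\|=\|f\|_H$ and $\zeta=O_{\mathbb P}((kD)^{-1/2})$.

### A.3 Proof for Theorem 2

Let $I$ range over the $J$-subsets of the chosen coordinates, and write $x_I=\prod_{i\in I}x_i$. For constants $\alpha,\alpha'$, set
$$
Q(x,u)=\frac1{m\tau^J}\sum_Ix_Iu_I,\qquad L(x,u)=\alpha\,b^\top u+\alpha'\,b^\top x,\qquad B(x)=\sum_dL(x,u_d)Q(x,u_d).
$$
We use Gaussian hypercontractivity: a polynomial $R$ of degree $n$ in Gaussian variables satisfies $\|R\|_4\le3^{n/2}\|R\|_2$.

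*Away from a domain.* Let $x\sim P$ be independent of $u$. Since $J\ge2$, each $u_I$ is orthogonal to affine functions of $u$, so $\mathbb E[LQ\mid x]=0$. Also $\mathbb EQ^2=\tau^{-2J}/m$. Cauchy–Schwarz and hypercontractivity give $\mathbb EL^2Q^2\le C/m$.

Given $x$, the summands of $B$ are independent and centered, so $\mathbb E\|B\|_P^2\le CD/m$. The same bound holds for the sum over $d'\ne d$ when $x$ comes from domain $d$.

*Inside a domain.* If $x$ comes from domain $d$, the variables $x_iu_{d,i}/\tau$ are i.i.d. with mean one. At most a fraction $J^2/s$ of the pairs $(I,I')$ intersect, so $\mathbb E(Q(x,u_d)-1)^2\le C/s$. Hypercontractivity then gives $\mathbb EL^2(Q-1)^2\le C/s$.

Since $m/D\to\infty$ forces $s\to\infty$, we conclude that $\|B\|_P\to0$ and $\hat{\mathbb E}(B-L)^2\to0$.

Now let $f=f_0+\theta b^\top x+B$, so that $\mathcal E^{\rm OOD}(f)\to(\tau-\theta)^2$. For (a), choose $L=(1-\tau\theta)b^\top u$. Then $f\in\mathcal F_1$, and its ID residual is $\theta\sigma b^\top\xi$ up to an error that vanishes in mean square. For (b), choose $\theta=\tau$ and $L=b^\top u-\tau b^\top x$. Then $f\in\mathcal F_2$, and its ID residual vanishes in mean square. ∎

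### A.4 Proof for Theorem 3

We use Lemmas 1 and 2 below. With $\psi_d$ from Lemma 2, let $F=f_0+\sum_dg_d\psi_d$. Since $\lambda\ge p^{-A}$,
$$
\mathcal E^S(F)+\lambda\|F\|_H^2\le p^{o(1)}\lambda G .
$$
The first two claims follow from (5).

Put $\phi=\hat f-f_0$. Then $\|\phi\|_H^2\le p^{o(1)}G$. Because $g_d$ is constant within a domain, $\hat V(\phi)\le\mathcal E^S(\hat f)$. Lemma 1 now gives
$$
\sigma^2\operatorname{Var}_P(\phi)\le V(\phi)\le2\hat V(\phi)+\frac{C\log^2p}{pD}\|\phi\|_H^2\le p^{o(1)}\Big(\lambda+\frac1{pD}\Big)G .
$$
The events in the two lemmas do not depend on $f_0$, $g$ or $\lambda$. ∎

**Lemma 1 (Within-domain variance generalizes).** *Let $S$ be any coordinate set, and let $D\le p^A$. Let $V_u$ be the covariance operator of $\Phi(x)$ under $P^S_u$. Write $\hat V(\phi)=D^{-1}\sum_d\operatorname{Var}_{P^S_{u_d}}(\phi)$ and $V(\phi)=\mathbb E_u\operatorname{Var}_{P^S_u}(\phi)$. Then:*

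*(i) $\sigma^2\operatorname{Var}_P(\phi)\le V(\phi)\le\operatorname{Var}_P(\phi)$.*

*(ii) $\|V_u\|\le C\log p/p$ whenever $\|u\|^2\le2p$, and $\mathbb E\|V_u\|\le C\log p/p$.*

*(iii) With probability $1-o(1)$, every $\phi\in H$ satisfies*
$$
|\hat V(\phi)-V(\phi)|\le\tfrac12V(\phi)+\frac{C\log^2p}{pD}\|\phi\|_H^2 .
$$

*Proof.* (i) For a Hermite polynomial $\mathrm{He}_\alpha$, the conditional mean $\mathbb E[\mathrm{He}_\alpha(x)\mid u]$ equals $\tau^{|\alpha|}\mathrm{He}_\alpha(u)$ if $\alpha$ is supported on $S$, and zero otherwise. Hence $\operatorname{Var}(\mathbb E[\phi\mid u])\le\tau^2\operatorname{Var}_P(\phi)$. Apply the law of total variance.

(ii) Split $\Phi$ into its linear block, the blocks $j\le n$ and the blocks $j>n$. It suffices to bound the covariance of each part. The linear block has covariance at most $I/p$.

Let $\phi$ be a unit-norm linear functional of the second part. Since $1-z^j\le j(1-z)$ on $[-1,1]$,
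$$
|\phi(x)-\phi(x')|^2\le\sum_{j\le n}2h_j\big(1-\langle\bar x,\bar x'\rangle^j\big)\le n\,h(1)\|\bar x-\bar x'\|^2 .
$$
Thus $\|\nabla\phi\|^2\le n\,h(1)/\|x\|^2$. The Gaussian Poincaré inequality gives
$$
\operatorname{Var}_{P_u^S}(\phi)\le n\,h(1)\,\mathbb E\|x\|^{-2}\le\frac{n\,h(1)}{\sigma^2(p-2)} .
$$
For the last step, $x$ is the sum of $N(0,\sigma^2I)$ and an independent vector, and a noncentral chi-square stochastically dominates a central one.

The covariance of the third part is dominated by its second-moment operator. That operator has squared Hilbert–Schmidt norm
$$
\mathbb E\Big(\sum_{j>n}h_j\langle\bar x,\bar x'\rangle^j\Big)^2,
$$
where $x,x'$ are independent draws from $P^S_u$. Let $\mu$ be their mean, so that $\|\mu\|^2\le2p$. Outside an event of probability $Ce^{-cp}$,
$$
|\langle x,x'\rangle|\le\|\mu\|^2+\sigma^2p/4,\qquad \min(\|x\|^2,\|x'\|^2)\ge\|\mu\|^2+\sigma^2p/2 .
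$$
These inequalities give $|\langle\bar x,\bar x'\rangle|\le r:=(8+\sigma^2)/(8+2\sigma^2)<1$. With $n=\lceil\log p/\log(1/r)\rceil$, the Hilbert–Schmidt norm is at most $C/p$. This proves the first bound in (ii). The second follows because $\operatorname{tr}V_u\le1+h(1)$ for all $u$, and $\mathbb P(\|u\|^2>2p)\le e^{-cp}$.

(iii) We use the following inequality (Minsker, 2017, Theorem 3.1 in the form obtained from (3.9), and Section 3.2). Let $X_d$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_d\|\le U$ and $\|\sum_d\mathbb EX_d^2\|\le v$. For $z>0$ with $z^2\ge v+Uz/3$,
$$
\mathbb P\Big(\Big\|\sum_dX_d\Big\|>z\Big)\le\frac{14\operatorname{tr}\sum_d\mathbb EX_d^2}{v}\exp\Big(-\frac{z^2/2}{v+Uz/3}\Big).
$$

Let $W_d=V_{u_d}\mathbf 1\{\|u_d\|^2\le2p\}$, $W=\mathbb EW_d$ and $\nu=C_1\log^2p/(pD)$. Define
$$
Y_d=D^{-1}(W+\nu)^{-1/2}W_d(W+\nu)^{-1/2},\qquad X_d=Y_d-\mathbb EY_d .
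$$
By (ii), $0\preceq Y_d\preceq UI$ with $U=C/(C_1\log p)$. Hence $\|X_d\|\le U$ and $\sum_d\mathbb EX_d^2\preceq U\,W(W+\nu)^{-1}$. The last operator has norm at most $U$ and trace at most $CU/\nu$.

Take $v=U$ and $z=1/2$. The failure probability is at most $(C/\nu)e^{-3/(28U)}$, which tends to zero for large $C_1$. Outside the failure event,
$$
-\tfrac12(W+\nu)\preceq \frac1D\sum_dW_d-W\preceq\tfrac12(W+\nu).
$$
Finally, no $W_d$ is truncated with probability at least $1-De^{-cp}$, and $0\preceq\mathbb EV_u-W\preceq Ce^{-cp}I$. ∎

**Lemma 2 (Lookup tables are cheap).** *Let $|S|=p^{1-o(1)}$ and $D\le p^A$. With probability $1-o(1)$, there are $\psi_1,\dots,\psi_D\in H$ such that, for all $g\in\mathbb R^D$,*
$$
\Big\|\sum_dg_d\psi_d\Big\|_H^2\le p^{o(1)}\|g\|^2,\qquad 
\max_d\ \mathbb E_d\Big(\sum_{d'}g_{d'}\psi_{d'}-g_d\Big)^2\le p^{-A}\|g\|^2 .
$$

*Proof.* Let $u_{d,S}$ be the projection of $u_d$ onto the coordinates in $S$. Define
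$$
e_d=\frac{u_{d,S}}{\|u_{d,S}\|},\qquad \omega_p=\frac{\tau^2|S|}{p},\qquad Z_d(x)=\frac{\langle\bar x,e_d\rangle}{\sqrt{\omega_p}}.
$$
By Gaussian concentration and a union bound, with probability $1-o(1)$,
$$
|\langle e_d,e_{d'}\rangle|\le p^{-1/3}\ \text{ for all }d\ne d',\qquad \big|\|u_{d,S}\|^2/|S|-1\big|\le p^{-1/3}\ \text{ for all }d.
$$
Fix such domains. In domain $d$, the variable $\langle x,e_{d'}\rangle$ is Gaussian with mean $\tau\|u_{d,S}\|\langle e_d,e_{d'}\rangle$ and variance $\sigma^2$. Outside an event of probability $e^{-p^{1/4}}$ over $x$, we therefore have
$$
\|x\|^2/p=1+O(p^{-1/3}),\qquad Z_{d'}(x)=\mathbf 1\{d'=d\}+O(p^{-1/3})\ \text{ for all }d'. \tag{6}
$$
For $x\sim P$, the same statement holds with the indicator replaced by zero. Gershgorin's theorem also gives, for $j\ge3A$,
$$
\Big\|\sum_dg_de_d^{\otimes j}\Big\|^2\le(1+Dp^{-j/3})\|g\|^2\le2\|g\|^2. \tag{7}
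$$

Fix an integer $J>3A$, and choose $J$ distinct exponents $j\ge J$ with $h_j>0$. There is a polynomial $q$, using only these exponents, with $q(1)=1$ and $q'(1)=\dots=q^{(J-1)}(1)=0$. Indeed, row operations turn these conditions into a Vandermonde system. This polynomial does not depend on $p$. It satisfies $q(z)=O(|z|^J)$ near $0$ and $q(z)=1+O(|z-1|^J)$ near $1$.

Set $\psi_d=q(Z_d)$. The norm bound follows from (3), (7) and $\omega_p^{-1}=p^{o(1)}$. On the event (6), $\psi_{d'}=\mathbf 1\{d'=d\}+O(p^{-J/3})$, and $|\psi_{d'}|\le p^{o(1)}$ everywhere. By Cauchy–Schwarz, the mean squared error is at most $CDp^{-2J/3}\|g\|^2$. This is at most $p^{-A}\|g\|^2$ for large $p$. ∎

### A.5 Proof for Corollary 1

By (3) and $D\ge k=p^{1-o(1)}$, we have $G\le p^{o(1)}D$ with probability $1-o(1)$. Theorem 3 gives $\mathcal E^S(\hat f)\to0$ and $\operatorname{Var}_P(\hat f-f_0)\to0$. The transfer argument gives $\mathcal E^{\rm ID}(\hat f)\to0$. It remains to show that $\mathbb E_P\hat f\to0$.

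Both training rules are linear in the labels. So $\hat f=\hat f^{\rm obj}+\hat f^b$, where the two terms are trained on the labels $f_0(x)$ and $b^\top u_d$, respectively. The reflection $x_{\rm obj}\mapsto-x_{\rm obj}$ preserves the kernel and the input distributions, and it negates $f_0$. It therefore negates $\hat f^{\rm obj}$, so $\mathbb E_P\hat f^{\rm obj}=0$.

Next, $\mathbb E_P\hat f^b=v^\top b$ for a random vector $v\in\mathbb R^k$ that depends only on the domains. Rotating all robust attributes rotates $v$, so its law is rotation invariant. By (4) and Theorem 3, uniformly over unit vectors $b$,
$$
|v^\top b|\le|\hat{\mathbb E}\hat f^b|+O_{\mathbb P}(D^{-1/2})\|\hat f^b\|_H\le O_{\mathbb P}(p^{o(1)})\frac{\|g\|}{\sqrt D}.
$$
The supremum of $\|g\|$ over $b$ is the operator norm of a $D\times k$ Gaussian matrix, which is $O_{\mathbb P}(\sqrt D)$. Thus $\|v\|=O_{\mathbb P}(p^{o(1)})$. For our fixed $b$, it follows that $\mathbb E[(v^\top b)^2\mid\|v\|]=\|v\|^2/k\to0$. ∎

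### A.6 Proof for Theorem 4

**Step 1: splitting the kernel.** By Schoenberg (1942), $h(z)=\sum_ic_{i,p}Q_i(z)$ with $c_{i,p}\ge0$ and $\sum_ic_{i,p}=h(1)$. Here
$$
Q_i(z)=\mathbb E\big(z+\mathrm i\sqrt{1-z^2}\,w\big)^i
$$
is the normalized Gegenbauer polynomial, and $w$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$.

This formula shows that $Q_i(z)\to z^i$. The convergence is uniform in $z$ for fixed $i$, and uniform in $i$ for fixed $|z|<1$. Every subsequential limit of the coefficients therefore gives a power series for $h$, so $c_{i,p}\to h_i$.

Let $K^>(x,x')=\sum_{i>\ell}c_{i,p}Q_i(\langle\bar x,\bar x'\rangle)$. Then $|K^>|\le h(1)$. As a function of the cosine $z$, it converges uniformly to $\sum_{j>\ell}h_jz^j$.

Let $H^>$ and $H^\le$ be the Hilbert spaces of $K^>$ and $K-K^>$. They are orthogonal in $L^2(P)$, since harmonics of different degrees are orthogonal and $\|x\|$ is independent of $\bar x$. They therefore intersect trivially, so $H$ is their orthogonal direct sum. We write $\phi=\phi^\le+\phi^>$.

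The eigenvalue of $K^>$ on harmonics of degree $i>\ell$ is $c_{i,p}/N_i$, where the multiplicity $N_i$ is at least $cp^{\ell+1}$. Hence
$$
\|\phi^>\|_P^2\le Cp^{-\ell-1}\|\phi^>\|_H^2,\qquad \dim H^\le\le Cp^\ell. \tag{8}
$$

**Step 2: the lookup component.** Let $\chi_d=\mathbb E_dK^>(x,\cdot)$, so that $\langle\chi_d,\phi\rangle_H=\mathbb E_d\phi^>$. Put $B=\sum_dg_d\chi_d$. We claim that
$$
\|B\|_H^2=O_{\mathbb P}(D),\qquad \|B\|_P\to0,\qquad \hat{\mathbb E}(B-ag)^2\to0. \tag{9}
$$
To prove this, write
$$
\mathbb E_dB=\|\chi_d\|_H^2\,g_d+\sum_{d'\ne d}\langle\chi_d,\chi_{d'}\rangle_H\,g_{d'} .
$$
Two independent inputs from one random domain have cosine tending to $\omega$. So $\|\chi_d\|_H^2\to a$, and this quantity is bounded by $h(1)$.

By (2) and $\ell\ge1$, we have $\mathbb E[g_{d'}\chi_{d'}]=\tau\,\mathbb E_P[b^\top x\,K^>(x,\cdot)]=0$. Given $u_d$, the off-diagonal terms are thus independent and centered. Jensen's inequality and (8) give
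$$
\mathbb E[\langle\chi_d,\chi_{d'}\rangle_H^2\mid u_{d'}]\le\|\chi_{d'}\|_P^2\le Cp^{-\ell-1}.
$$
The off-diagonal sum therefore has second moment at most $CD/p^{\ell+1}\to0$. It follows that $D^{-1}\sum_d(\mathbb E_dB-ag_d)^2\to0$.

Consequently, $\|B\|_H^2=\sum_dg_d\,\mathbb E_dB=O_{\mathbb P}(D)$. Then (8) gives $\|B\|_P\to0$, and Lemma 1 gives $\hat V(B)\to0$. This proves (9).

**Step 3: the normal equations.** Define
$$
\kappa=\frac{\sigma^2}{t+\sigma^2a},\qquad f^\circ=f_0+(1-\rho)\tau\,b^\top x+\kappa B,\qquad \|\phi\|_\lambda^2=\hat{\mathbb E}\phi^2+\lambda\|\phi\|_H^2 .
$$
Note that $\kappa a=\rho$ and $\kappa t=\sigma^2(1-\rho)$. Lemma 1 controls the variance of $\phi$ under $P$, and (4) controls its mean. Since $\lambda\asymp1/D$, we obtain, uniformly in $\phi$,
$$
\|\phi\|_P\le O_{\mathbb P}(1)\|\phi\|_\lambda. \tag{10}
$$

Let $\Lambda(\phi)=\hat{\mathbb E}[(f^\circ-f_0-g)\phi]+\lambda\langle f^\circ,\phi\rangle_H$. The normal equations for $\hat f$ give
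$$
\|f^\circ-\hat f\|_\lambda^2=\Lambda(f^\circ-\hat f).
$$
We write $\simeq$ for equality up to $o_{\mathbb P}(1)\|\phi\|_\lambda$, uniformly in $\phi$, and show that $\Lambda(\phi)\simeq0$.

We have $\tau b^\top x-g=\tau\sigma b^\top\xi-\sigma^2g$. Together with (9), this gives
$$
\hat{\mathbb E}[(f^\circ-f_0-g)\phi]\simeq(1-\rho)\,\hat{\mathbb E}[(\tau\sigma b^\top\xi-\sigma^2g)\phi].
$$
The linear part of $f^\circ$ has squared norm $O(p)$, and $\lambda p\to0$. Also $\|B\|_H=O_{\mathbb P}(\sqrt D)$ and $\lambda D\to t$. Hence
$$
\lambda\langle f^\circ,\phi\rangle_H\simeq\frac{\kappa t}{D}\langle B,\phi\rangle_H=\sigma^2(1-\rho)\,\hat{\mathbb E}[g\phi^>].
$$
Adding the two displays,
$$
\Lambda(\phi)\simeq(1-\rho)\sigma\big(\tau\,\hat{\mathbb E}[b^\top\xi\,\phi]-\sigma\,\hat{\mathbb E}[g\phi^\le]\big). \tag{11}
$$

For the first average, the vector $v(u)$ of Section A.2, now defined under $P^S_u$, satisfies $\|v(u)\|^2\le\|V_u\|$ by Cauchy–Schwarz. By Lemma 1(ii), its sample mean has error $O_{\mathbb P}(\sqrt{\log p/(pD)})$. With (2), this gives
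$$
\hat{\mathbb E}[b^\top\xi\,\phi]\simeq\sigma\,\mathbb E_P[b^\top x\,\phi].
$$

For the second average, let $\tilde g=g\,\mathbf 1\{g^2\le4\log D\}$. With probability $1-o(1)$, this changes none of the $g_d$. It changes the population average by at most $o(1)\|\phi^\le\|_P$. For an $L^2(P)$-orthonormal basis $(\varphi_i)$ of $H^\le$,
$$
\sum_i\operatorname{Var}\big(\hat{\mathbb E}[\tilde g\varphi_i]\big)\le\frac{4\log D\cdot\dim H^\le}{D}\to0 .
$$
Using $\|\phi^\le\|_P\le\|\phi\|_P$ together with (10) and (2), we get
$$
\hat{\mathbb E}[g\phi^\le]\simeq\tau\,\mathbb E_P[b^\top x\,\phi^\le]=\tau\,\mathbb E_P[b^\top x\,\phi].
$$
The two terms in (11) cancel, so $\|\hat f-f^\circ\|_\lambda\to0$.

**Step 4: the risks.** By (9) and (10), $\|\hat f-f_0-(1-\rho)\tau b^\top x\|_P\to0$. This proves the claims under $P$. By (9) again,
$$
\hat{\mathbb E}\big(\hat f-f_0-g-(1-\rho)(\tau b^\top x-g)\big)^2\to0 .
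$$
The transfer argument gives the same limit under the ID distribution. There, the mean square of $\tau b^\top x-g$ is $\tau^2\sigma^2+\sigma^4\|g\|^2/D$, which tends to $\sigma^2$. ∎

### A.7 Proof for Theorem 5

(b) Taking $F=0$ in (5) gives $\|\hat f\|_H^2=O(1/\lambda)$. The error term in (1) is then $O_{\mathbb P}((\lambda kD)^{-1/2})=o_{\mathbb P}(1)$.

(a) The targeted linear model is $\tilde f=f_0+\tilde\theta^\top x_{\rm robust}$, where
$$
\tilde\theta=(\sigma^2I+M_{\rm rob})^{-1}M_{\rm rob}\,b/\tau,\qquad M_{\rm rob}=\frac{\tau^2}{D}\sum_du_{d,\mathsf{rob}}u_{d,\mathsf{rob}}^\top
$$
(Gao et al., 2023, Proposition 3). Since $D\gg k$, we have $\|M_{\rm rob}-\tau^2I\|\to0$, and so $\|\tilde f-f^*\|_P\to0$.

Up to an additive constant, the augmented loss is
$$
\mathcal L(f)=\tfrac12\mathcal E^{\rm ID}(f)+\tfrac12\|f-\tilde f\|_P^2 .
$$
By (5) and $\lambda pD\to0$, it suffices to find $F\in H$ with $\|F\|_H^2=O_{\mathbb P}(pD)$ and both excess risks tending to zero.

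Use the functions $Z_d$ from Lemma 2 with $S=\mathsf{dom}$, for which $\omega_p\asymp1$. Let $D\le p^A$, fix $j\ge3A+7$ with $h_j>0$, and set
$$
F=f^*+\sum_dg_dZ_d^{\,j}-\tau\sqrt p\;b^\top\bar x\,\sum_dZ_d^{\,j-1}.
$$
By (3) and (7), the first sum has squared norm $O_{\mathbb P}(D)$. The last term corresponds to a multiple of the tensor $b\otimes\sum_de_d^{\otimes(j-1)}$, and it has squared norm $O(pD)$.

With probability $1-o(1)$, all $|g_d|\le\sqrt p$. On the event (6), the terms with $Z_{d'}=O(p^{-1/3})$ then contribute at most $CD\sqrt p\,p^{-(j-1)/3}=o(1)$ in total. The complement of (6) is negligible, because $F-f^*$ is bounded by a polynomial in $p$.

Under $P$, every term is of this kind, so $\mathcal E^{\rm OOD}(F)\to0$. In domain $d$, on the event (6),
$$
F-f_0-g_d=\tau\,b^\top x\,\Big(1-\frac{\sqrt p}{\|x\|}\Big)+O(p^{-1/3})\big(|g_d|+|b^\top x|\big)+o(1).
$$
Averaging the square over $x$ and $d$ gives $\mathcal E^{\rm ID}(F)\to0$. ∎
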